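# The limits of interference alignment over non-additive channels with clean direct links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which channels allow interference to be aligned by *any* code. We study discrete $K$-user many-to-one interference channels in which an arbitrary channel $V$ combines $K-1$ inputs into the interference. The direct links of these users are assumed sufficiently clean, and the optimal input distributions are assumed to have full support. If $V$ has no nontrivial embedding in an Abelian group, treating interference as noise achieves the unconstrained sum capacity, and also the corner point at which every interferer operates at capacity. If $V$ has such an embedding, the links are noisy and the interference is added to the desired signal, coset codes do strictly better. For irreducible $V$ we prove a single-letter bound on the gain of every code. With an additive receiver, coset codes attain this bound whenever one finite field carries all the embeddings, as is always the case for binary inputs. The converse for channels without embeddings extends to broadcast channels with deterministic interference.

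## I. Introduction and Preliminaries

Since the work of Körner and Marton [1], codes with algebraic closure have been known to outperform iid codes in several multi-terminal problems, most of them additive [2]–[4]. Padakandla and Pradhan [5], building on [6], showed that the phenomenon is wider. In their main example two users interfere with a third through a logical OR, and ternary coset codes outperform superposition of iid codes. The construction uses the fact that the OR is a function of a sum.

However, every function is a function of some sum [7]. Two questions therefore remain. Which channels benefit from structure? And on those that do, can some other code outperform coset codes? Both questions call for a converse that holds for all codes.

The known converses leave these questions open. Cadambe and Jafar [8] proved that treating interference as noise (TIN) achieves sum capacity when the interference is a degraded version of the other receivers' outputs. This condition fails for every nonconstant deterministic interference over noisy links. TIN is also optimal near regular interference-free channels [9], and corner points are known for certain two-user channels [10]. Approximate algebraic structure has been proved necessary in particular additive examples [11], [12].

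In this article we show that, for clean direct links, the deciding property is the reverse of the one above: *some nonconstant sum must be a function of the interference.* Without such a sum, no code gains anything over TIN at the corner point or in sum rate (Theorem 1). With one, Theorem 2 bounds the gain on irreducible channels and shows that coset codes attain the bound on a broad class. These statements are exact at every noise level below a positive threshold. They hold for any number of users, and the interference may be noisy or non-injective.

The notion of an Abelian embedding is due to Bhangale, Khot and Minzer [13], who introduced it to study correlations of bounded functions; see [14], [15]. The bounds in [13], [14] are too weak for codebooks, which are exponentially sparse. We adapt their path trick, their exchange argument and their use of polynomials in the noise operator, and prove inequalities that lose nothing in the exponent. Lemma 4 is a multi-function form of Samorodnitsky's inequality [16]. The choice of scale in Proposition 4 follows the pinning argument of [17].

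Section II states the interference channel results and proves achievability. Section III proves an entropy inequality, from which Section IV derives the converses. Section V treats broadcast channels. We do not compute the noise threshold, and we do not determine the entire capacity region.

All alphabets are finite and logarithms are natural. We write Tx, Rx and PTP for transmitter, receiver and point-to-point. We let $K\ge3$ and $\mathcal J=\{2,\dots,K\}$. An underline denotes an aggregate over $\mathcal J$, as in $\underline X=(X_2,\dots,X_K)$. A distribution is *$\pi$-positive* if every symbol has probability at least $\pi>0$.

## II. $K$-user interference channels

### A. $K$-to-1 interference channels

The interference $Z$ is drawn from $V(\cdot|\underline X)$, and every letter of $\mathcal Z$ is possible under some input. Rx 1 observes $Y_1\sim W_1(\cdot|X_1,Z)$. For $j\in\mathcal J$, Rx $j$ observes $Y_j\sim W_j(\cdot|X_j)$. Inputs may be subject to average cost constraints. Achievability is defined as in [6], with vanishing average error and costs met up to $o(1)$.

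A link $W_j$ is *$\delta$-clean* if some function of $Y_j$ equals $X_j$ with probability at least $1-\delta$ for every input. It is *noisy* if some output letter is possible under every input. Binary symmetric and erasure channels with parameter $\delta>0$ have both properties. By Fano's inequality, $\delta$-clean links satisfy $\sum_{j\in\mathcal J}H(X_j|Y_j)\le e_\delta$, where $e_\delta\to0$ as $\delta\to0$.

**Definition 1.** An *embedding* of $V$ consists of maps $\alpha_j$ on $\mathcal X_j$ and $\sigma$ on $\mathcal Z$, with values in an Abelian group, such that
$$\sum_{j\in\mathcal J}\alpha_j(x_j)=\sigma(z)\quad\text{whenever }V(z|\underline x)>0 .$$
It is *trivial* if all the $\alpha_j$ are constant. Let $\alpha_j^*(x)$ be the class of symbols that no embedding distinguishes from $x$. We call $V$

* of *field type* if a single embedding in a finite field separates these classes for every $j$;
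* *irreducible* if, for each $j$, $Z$ determines no nonconstant function of $(X_l)_{l\in\mathcal J\setminus\{j\}}$.

A nontrivial embedding yields one in a prime field. Indeed, shift each $\alpha_j$ to vanish at some symbol. Their values then generate a nonzero finitely generated group, which has a quotient of prime order.

If $V$ is irreducible, every $\alpha_j$ of a nontrivial embedding is nonconstant. Hence every irreducible $V$ with binary inputs is of field type. Also, every $V$ that is symmetric in its inputs is irreducible, since any other input can be exchanged with $X_j$.

**Example 1.** Let $Z=X_2\vee X_3$, as in [5, Ex. 1, 2]. The inputs $01$, $11$ and $10$ have the same output, so every embedding is trivial.

**Example 2.** Let $Z=\sum_jX_j^2$ with $X_j\in\{-k,\dots,k\}$. Then $\alpha_j^*(x)=\{x,-x\}$. Reduction modulo a large prime shows that $V$ is of field type.

**Example 3.** Let $Z=\prod_jX_j$. On $\{1,\dots,k\}$, prime exponents show that $V$ is of field type with $\alpha_j^*$ injective. On $\{0,\dots,k\}$ every embedding is trivial.

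### B. When does structure help, and by how much?

We compare codes in two settings.

**(C) Corner point.** Each link $j\in\mathcal J$ has a $\pi$-positive input distribution $p_j$ achieving its cost-constrained PTP capacity $C_j$. Let $R_1^*$ be the largest $R_1$ for which $(R_1,C_2,\dots,C_K)$ is achievable. Let $R_1^{\rm TIN}=\max I(X_1;Y_1)$, where the inputs are independent, $X_j\sim p_j$, and the law $p_1$ of $X_1$ meets its cost constraint.

**(S) Weighted sum capacity.** There are no cost constraints, and $\mu\ge1$. Let $C(\mu)$ be the largest achievable $R_1+\mu\sum_{\mathcal J}R_j$. For product input distributions $p$, put
$$F(p)=I(X_1;Y_1)+\mu\sum_{\mathcal J}I(X_j;Y_j),\qquad F_0(p)=I(X_1;Y_1)+\mu\sum_{\mathcal J}H(X_j).$$
We assume that every maximizer of $F_0$ gives $X_2,\dots,X_K$ full support.

This last assumption does not involve the direct links, and it always holds for large $\mu$. For Example 1 with $Y_1=X_1\oplus Z$ it holds for all $\mu\ge1$, because $\frac34\log3>\log2$.

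We call Rx 1 *additive* if $\mathcal Z\subseteq\mathcal X_1=\mathbb Z_\nu$ and $Y_1=X_1\oplus_\nu Z$. In setting (C) we also require that some maximizing $p_1$ be $\pi$-positive. This places no restriction on $V$.

In both theorems, the links are $\delta_0$-clean for a constant $\delta_0>0$ that depends only on $V$, $W_1$, and $\pi$ or $\mu$.

**Theorem 1.**

(a) If every embedding of $V$ is trivial, then $R_1^*=R_1^{\rm TIN}$ in setting (C), and $C(\mu)=\max F$ in setting (S).

(b) If $V$ has a nontrivial embedding, Rx 1 is additive and the links are noisy, then coset codes achieve strictly more than these TIN values in both settings.

**Theorem 2.** Let $V$ be irreducible. In setting (C),
$$R_1^*\le R_1^{\rm TIN}+\min_{j\in\mathcal J}H(\alpha_j^*(X_j)|Y_j).\tag{1}$$
In setting (S), suppose either that $\mu>1$, or that $V$ is symmetric and the links are identical. Then
$$C(\mu)\le\max\Big[I(X_1;Y_1|Q)+\mu\sum_{\mathcal J}I(X_j;Y_j|Q)+\min_{j\in\mathcal J}H(\alpha_j^*(X_j)|Y_j,Q)\Big],\tag{2}$$
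where the inputs are independent given $Q$. If $V$ is of field type and Rx 1 is additive, then (1) and (2) are equalities, attained by coset codes.

For irreducible $V$, superposition of iid codes achieves only the TIN values (Remark 1). Thus, with an additive receiver and clean noisy links, some code outperforms iid codes in these settings exactly when a coset code does.

A restriction on the noise is necessary. In Example 1, coset codes gain at crossover probability $0.067$ and Hamming cost $0.15$ [5]. Theorem 1 shows that this gain, and that of every other code, is exactly zero below a positive crossover probability.

### C. Rates achieved by coset codes

For $K=3$ the following is essentially [6, Thm 2]. We prove it for all $K$ by the binning method of [18].

**Proposition 1.** Let $Y_1=X_1\oplus_\nu Z$. Take an embedding in a finite field $\mathcal F$, and let $\mathcal J'$ be the set of $j$ with $\alpha_j$ nonconstant. Let the inputs be independent given $Q$ and meet the cost constraints. Then the rates $R_j=I(X_j;Y_j|Q)$, $j\in\mathcal J$, are achievable together with
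$$R_1=I(X_1;Y_1|Q)+\min\Big\{H(\sigma(Z)|Y_1,Q),\ \min_{j\in\mathcal J'}H(\alpha_j(X_j)|Y_j,Q)\Big\}.$$

*Proof.* All terminals share an iid sequence $Q^n$, which we suppress. If the minimum is zero, use TIN. Otherwise fix $r>0$ below it and a small $\eta>0$. Let $\mathsf H$ be a uniform $k\times n$ matrix over $\mathcal F$ with $k\log|\mathcal F|=nr+O(1)$.

Draw $X_j^n$ iid, and let $s_j=\mathsf H\alpha_j(X_j^n)$. Give $X_j^n$ two independent random bin indices. The index $b_j$ has rate $H(X_j|Y_j)-r1_{\{j\in\mathcal J'\}}+\eta$. The index $m_j$ has rate $(I(X_j;Y_j)-2\eta)^+$. User 1 has an iid codebook. The exponents below hold up to the usual typicality slack.

Given $(s_j,b_j)$, Rx $j$ recovers $X_j^n$. There are $e^{nH(X_j|Y_j)}$ typical candidates, and one with a different $\alpha_j$-sequence matches $(s_j,b_j)$ with probability $e^{-n(H(X_j|Y_j)+\eta)}$. The $e^{nH(X_j|Y_j,\alpha_j(X_j))}$ candidates with the same $\alpha_j$-sequence are separated by $b_j$.

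Rx 1 seeks a codeword $\hat x^n$ typical with $Y_1^n$ such that $\mathsf H\sigma(Y_1^n\ominus\hat x^n)=\sum_js_j$. The true codeword qualifies with probability tending to one. A wrong codeword qualifies with $\sigma(Y_1^n\ominus\hat x^n)\ne\sigma(Z^n)$ with probability at most $e^{-n(I(X_1;Y_1)+r)}$. It qualifies with these two sequences equal with probability at most $e^{-nI(X_1;Y_1,\sigma(Z))}$. Since $I(X_1;Y_1,\sigma(Z))=I(X_1;Y_1)+H(\sigma(Z)|Y_1)$, every $R_1<I(X_1;Y_1)+r$ is decodable.

The pair $(s_j,b_j)$ has rate at most $H(X_j|Y_j)+\eta$. By the leftover hash lemma, $m_j$ is asymptotically uniform and independent of this pair and of the code, in total variation. Tx $j$ may therefore start from a uniform message $m_j$ and draw $X_j^n$ given $(m_j,s_j,b_j)$. Finally, fix the code, the values $(s_j,b_j)$ and the encoders' randomness. Counting atypical codewords as errors ensures the cost constraints. ∎

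## III. An entropy inequality for the interference

Fix a *reference distribution* under which all symbols $X_{ji}$, $j\in\mathcal J$, $i\le n$, are independent, with $X_{ji}\sim p_{ji}$. For a random variable $O$, let $D(O)$ be the divergence of its actual law from its reference law. Conditional divergences are written $D(O|O')$.

Let $\mathcal I$ contain each index $i\le n$ independently with probability $1-\epsilon$. Divergences that involve a random index set are averaged over that set.

**Theorem 3.** Given $V$ and $\pi$, there is $\epsilon>0$ such that the following holds for all $n$, all $\pi$-positive $p_{ji}$ and every law of $\underline X^n$. Put $d_j=D(X_{j,\mathcal I})$ and $\iota=\sum_jH(X_j^n)-H(\underline X^n)$.

(a) If every embedding of $V$ is trivial, then $D(Z^n)\le2\sum_ld_l+2\iota$.

(b) If $V$ is irreducible, then for each $j\in\mathcal J$,
$$D(Z^n)\le D(\alpha_j^*(X_j^n),X_{j,\mathcal I})+2\sum_ld_l+2\iota .$$

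A capacity-achieving code for a clean link looks iid after a few erasures, so that $d_j=o(n)$. Part (a) then says that the interference looks iid with no erasures at all.

In this section norms are taken under the reference distribution unless stated otherwise, and functions are real. One-letter operators act on $n$ letters by tensor product. We write $M^{\otimes n}$ even though the factors depend on $i$ through the $p_{ji}$. Constants are fixed by strict inequalities between continuous functions of the one-letter reference distribution. By compactness, they depend only on $V$ and $\pi$.

For a map $\alpha$ and real $t$, define the noise operator
$$T_t^\alpha=e^{-t}\,\mathrm{Id}+(1-e^{-t})\,\mathbb E[\,\cdot\,|\alpha].$$
We use the same symbol for its tensor power, and we write $T_t$ when $\alpha$ is constant.

A *kernel* is a self-adjoint, positive semidefinite Markov operator. Its *moves* are its transitions of positive probability. It fixes exactly the functions that are invariant under its moves.

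Let $V^*\psi=\mathbb E[\psi(\underline X^n)|Z^n]$. Then $\|V^*\psi\|_2^2=\langle\psi,P^{\otimes n}\psi\rangle$, where the kernel $P$ resamples $\underline X$ given $Z$. Its moves are the *collisions* $\underline x\sim\underline x'$, that is, the pairs of inputs with a common possible output.

### A. Replicating the inputs

**Lemma 1.** Let $M$ be a kernel on a product probability space $\Omega\times\Omega'$. On $\Omega\times(\Omega')^m$, let $M_a$ apply $M$ to $\Omega$ and the $a$th copy of $\Omega'$. Let $\Pi$ project onto the functions fixed by every $M_a$. There is $\lambda\in(0,1)$ such that the kernel $N=\Pi+\lambda(\mathrm{Id}-\Pi)$ satisfies
$$\langle h\otimes g,M^{\otimes n}(h\otimes g)\rangle^m\le\|h\|_2^{2m-2}\,\langle\Psi,N^{\otimes n}\Psi\rangle,\qquad\Psi=h\otimes g^{\otimes m},$$
for all $n$ and all functions $h$ on $\Omega^n$ and $g$ on $(\Omega')^n$.

*Proof.* Define $A\succeq0$ by $\langle h,Ah'\rangle=\langle h\otimes g,M^{\otimes n}(h'\otimes g)\rangle$. Jensen's inequality gives $\langle h,Ah\rangle^m\le\|h\|_2^{2m-2}\langle h,A^mh\rangle$. Moreover $\langle h,A^mh\rangle=\langle\Psi,C^{\otimes n}\Psi\rangle$, where $C=M_1\cdots M_m$.

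A kernel preserves the norm only of vectors that it fixes. So $C$ has norm at most some $\lambda<1$ on the orthogonal complement of the range of $\Pi$. Thus $C=N^{1/2}C'N^{1/2}$ with $\|C'\|\le1$. Take tensor powers. ∎

Fix $j$, and write an input as $(x,u)$, with $x\in\mathcal X_j$ and $u\in\mathcal U=\prod_{l\in\mathcal J\setminus\{j\}}\mathcal X_l$. Each collision $(x,u)\sim(x',u')$ gives an edge $xx'$ in $\mathcal X_j$ and an edge $uu'$ in $\mathcal U$. If $V$ is irreducible, both graphs are connected. If every embedding is trivial, $\mathcal X_j$ is connected, because the indicator of a component defines an embedding.

We use two systems of registers.

* The *star system* has one register holding $x$, and many holding elements of $\mathcal U$. A move applies a collision to the $x$-register and one other register.
* The *complete system* has many registers of each type $l\in\mathcal J$, holding elements of $\mathcal X_l$. A move applies a collision to one register of each type.

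An operation is *catalytic* if moves can perform it using finitely many extra registers, which start and end with the same prescribed contents. By pooling the extra registers, one prescription serves any finite list of catalytic operations.

**Lemma 2.**

(a) Let $\mathcal X_j$ be connected and $\alpha_j^*(x)=\alpha_j^*(x')$. There is a walk of collisions $(x_{s-1},u_s)\sim(x_s,u_s')$ from $x$ to $x'$ such that, for each $l$, the type-$l$ symbols of the $u_s'$ are a permutation of those of the $u_s$.

(b) In the complete system, exchanging the contents of two type-$l$ registers is catalytic if $\mathcal X_l$ is connected. In the star system, exchanging the contents of two $\mathcal U$-registers is catalytic if $V$ is irreducible.

*Proof.* (a) Let $\chi(u)\in\bigoplus_{l\ne j}\mathbb Z^{\mathcal X_l}$ be the sum of the unit vectors of the components of $u$. Give a walk the weight $\sum_s(\chi(u_s)-\chi(u_s'))$. The weights of closed walks at $x$ form a subgroup $\Lambda$. Let $\alpha(a)$ be the weight, modulo $\Lambda$, of any walk from $x$ to $a$.

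Collisions preserve $\alpha(a)+\chi(u)$ modulo $\Lambda$, so this sum defines an embedding. Hence $\alpha(x')=\alpha(x)=0$. Prefixing a suitable closed walk gives a walk from $x$ to $x'$ of weight zero, as required.

(b) Suppose first that the two contents $y,y'$ are adjacent through a collision $(a,y)\sim(a',y')$. If a partner holding $a$ is available, use
$$(a,y,y')\to(a',y',y')\to(a,y',y).$$
In the complete system, extra registers supply the partner. In the star system, drive the $x$-register to $a$ using extra registers, and reverse those moves afterwards.

Suppose next that $y,y'$ can be exchanged, and so can $y',y''$. An extra register holding $y'$ then exchanges $y$ and $y''$:
$$(y,y'',y')\to(y',y'',y)\to(y'',y',y)\to(y'',y,y').$$
Connectivity completes the proof. ∎

### B. Two norm inequalities

For $\mathcal A\subseteq\{1,\dots,n\}$, let $h_{\mathcal A}$ be obtained from $h$ by applying $\mathrm{Id}-\mathbb E[\cdot|\alpha]$ in the coordinates of $\mathcal A$ and $\mathbb E[\cdot|\alpha]$ in the others. These components are orthogonal, they sum to $h$, and $T^\alpha_th_{\mathcal A}=e^{-t|\mathcal A|}h_{\mathcal A}$.

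The next lemma converts a bound containing a small power of a smoothed norm into a bound in the smoothed norm alone.

**Lemma 3.** Let $\|\cdot\|_*\ge\|\cdot\|_2$ be a norm in which every $T_t^\alpha$, $t\ge0$, is a contraction. Let $c>0$, $0<\theta\le1$ and $0<3\rho/c\le16^{-1/\theta}$. Every $f$ can be written as $\sum_{d\ge0}f^{(d)}$ with
$$\sum_d\|f^{(d)}\|_*^{1-\theta}\,\|T_c^\alpha f^{(d)}\|_2^\theta\le18\,\|T_\rho^\alpha f\|_* .$$

*Proof.* Put $B_0=0$ and
$$B_d=\sum_{k<d}\binom{d+k-1}{k}(\mathrm{Id}-T^\alpha_{\rho/d})^k .$$
The operator norm of $B_d$ for $\|\cdot\|_*$ is at most $8^d$. Let $B_d(\ell)$ be its eigenvalue on components with $|\mathcal A|=\ell$.

In independent trials with success probability $e^{-\rho\ell/d}$, the number $e^{-\rho\ell}B_d(\ell)$ is the probability of $d$ successes before $d$ failures. The complementary event requires $d$ failures in $2d-1$ trials. Therefore, for $d\ge1$,
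$$0\le e^{-c\ell}\big(e^{\rho\ell}-B_d(\ell)\big)\le e^{-c\ell/2}(4\rho\ell/d)^d\le(3\rho/c)^d .$$
The outer bounds also hold for $d=0$.

Take $f^{(d)}=(B_{d+1}-B_d)T_\rho^\alpha f$. These functions sum to $f$, and the $d$th term of the required sum is at most $9\cdot8^d\cdot16^{-d}\|T_\rho^\alpha f\|_*$. ∎

**Proposition 2.** If every embedding of $V$ is trivial, there is $\rho>0$ such that
$$\|V^*(\otimes_jf_j)\|_2\le18^{K-1}\prod_j\|T_\rho f_j\|_4 .$$

*Proof.* Assume first that $\|f_j\|_4\le1$ for all $j$. Starting from $P$, apply Lemma 1 once for each type, taking $\Omega'$ to be the single register of that type. This gives
$$\|V^*(\otimes_jf_j)\|_2^{2m^{K-1}}\le\langle\Psi,N^{\otimes n}\Psi\rangle,\qquad\Psi=\otimes_jf_j^{\otimes m}.$$
Here $N=\Pi+\lambda(\mathrm{Id}-\Pi)$, and $\Pi$ projects onto the invariant functions of the complete system.

Single out one type-$j$ register $x$, and let $w$ be the contents of the others. Write $\Psi=f_j\otimes G$. By Lemma 2, changing $x$ to any $x'$ is catalytic: follow the walk, then undo the permutations. So for large $m$ there is $w^*$ such that all states $(x,w^*)$ communicate.

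Let $S$ apply $T_{\log(1/\lambda)}$ to $x$ when $w=w^*$, and do nothing otherwise. Then $S\Pi=\Pi$ and $S\succeq\lambda\,\mathrm{Id}$, so $N\preceq S$. Let $\gamma(w^*)=\lambda$ and $\gamma(w)=1$ otherwise. Choose $c>0$ with $\|\gamma\|_2\le e^{-2c}$. Since $\|G^2\|_2\le1$, Cauchy–Schwarz gives
$$\langle\Psi,S^{\otimes n}\Psi\rangle=\sum_{\mathcal A}\|(f_j)_{\mathcal A}\|_2^2\;\mathbb E\Big[G^2\prod_{i\in\mathcal A}\gamma(w_i)\Big]\le\|T_cf_j\|_2^2 .$$

Take the geometric mean of these bounds over $j$. By homogeneity, there is $\theta>0$ such that all functions satisfy
$$\|V^*(\otimes_jf_j)\|_2\le\prod_j\|f_j\|_4^{1-\theta}\|T_cf_j\|_2^\theta .$$
Expand each $f_j$ by Lemma 3 and use the triangle inequality. ∎

When embeddings exist, a bound of this form would charge every user for its aligned redundancy. To obtain the minimum in (1), we must charge only one user, and with the exact exponent.

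**Proposition 3.** Let $V$ be irreducible, fix $j$, and put $\alpha=\alpha_j^*$. There are $\rho>0$ and $q<\infty$ such that, for all $f$ and all $g_l\ge0$,
$$\Big\|V^*\Big(f\otimes\bigotimes_{l\ne j}g_l\Big)\Big\|_2\le18\,\big\|T_\rho[(T_\rho^\alpha f)^2]\big\|_4^{1/2}\prod_{l\ne j}\|T_\rho g_l\|_q .$$

*Proof.* The constants $s,\rho,q$ are chosen in Step 4. Put $\|h\|_*=\|T_s(h^2)\|_4^{1/2}$. This is a norm by Minkowski's inequality, and it dominates $\|h\|_2$. Each $T_t^\alpha$, $t\ge0$, contracts it, by Jensen's inequality and because $T^\alpha_t$ commutes with $T_s$.

Let $g=\otimes_{l\ne j}g_l$, and assume that $\|h\|_*\le1$ and $\|T_\rho g_l\|_q\le1$. We shall prove, for constants $m$ and $c$, that
$$\|V^*(h\otimes g)\|_2^{2m}\le\|T_c^\alpha h\|_2^{2/3}.\tag{3}$$
The proposition then follows from homogeneity and Lemma 3 with $\theta=1/(3m)$, on taking $\rho\le s$ small enough.

*Step 1: replication.* Use a star system with three groups of $\mathcal U$-registers, $m$ in total.

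* The *catalyst* group has a content $w^0$ that permits the exchange of any two $\mathcal U$-registers outside the group, whatever they and $x$ hold. Lemma 2(b) provides this.
* The *main* group is nonempty. It is large enough to hold the symbols $u_s$ of one walk from Lemma 2(a) for every pair with $\alpha(x)=\alpha(x')$.
* The *mirror* group has one register for each pair $(l,b)$ with $l\ne j$ and $b\in\mathcal X_l$.

Lemma 1 bounds the left side of (3) by $\langle\Psi,N^{\otimes n}\Psi\rangle$, where $\Psi=h\otimes G$ and $G=g^{\otimes m}$. Let $E_{aa'}$ exchange registers $a$ and $a'$. Let $1_{w^0}$ indicate that the catalyst group holds $w^0$. Define
$$L=\sum_{a\text{ catalyst or main}}(\mathrm{Id}-P_a)+1_{w^0}\sum_{a\text{ main},\ a'\text{ mirror}}(\mathrm{Id}-E_{aa'}).$$
Then $L\succeq0$ and $L\Pi=0$. So for small $\eta>0$, the operator $N_1=\mathrm{Id}-\eta L$ is a kernel with $N\preceq N_1$.

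*Step 2: separating the users.* The star system exchanges whole tuples, whereas Lemma 2(a) calls for exchanges of individual symbols. We obtain these by a partial transposition.

Take a stationary pair of successive states of $N_1$. In each mirror register $(l,b)$, interchange the type-$l$ symbol of the first state with that of the second. The new pair has a symmetric law; call its transition operator $N_2$. Since $\Psi$ is a product of functions of individual symbol sequences,
$$\langle\Psi,N_1^{\otimes n}\Psi\rangle=\langle\Psi,N_2^{\otimes n}\Psi\rangle,$$
where the right side uses the stationary law of the new pair.

The interchange affects only the exchange steps of $N_1$, and these do not involve $x$. The new stationary law is therefore the product of the reference law of $x$ and a law $\omega$ on the remaining contents $w$. Under $\omega$, each individual symbol still has its reference marginal. For small $\eta$, $\omega$ has full support and $N_2$ has holding probabilities at least $1/2$, so $N_2$ is a kernel. From now on, norms use this stationary law.

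The moves of $N_2$ include collisions with catalyst and main registers. Write a tuple as (type-$l$ symbol, rest). When the catalyst group holds $w^0$, a mirror of type $l$ and a main register can also move by
$$[(b,v),(b,v')]\to[(b',v'),(b',v)]\tag{4}$$
for arbitrary $b,b',v,v'$. Two such moves change a common symbol $b$ to $b'$ and alter nothing else.

Suppose two main registers hold the type-$l$ symbols $b$ and $b'$. A mirror holding $b$ can change to $b'$ with the first register, and then back to $b$ with the second. This exchanges the two symbols and restores the mirror. We obtain two properties of $N_2$.

(i) There is $w^*$ such that $(x,w^*)$ and $(x',w^*)$ communicate whenever $\alpha(x)=\alpha(x')$. To form $w^*$, load the catalyst group with $w^0$, the main group with the walks, and mirror $(l,b)$ with the symbol $b$.

(ii) A function of $w$ alone that is fixed by $N_2$ is constant. It cannot depend on catalyst or main registers, because $\mathcal U$ is connected. By (4), it then cannot depend on the mirrors.

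*Step 3: eliminating one copy of $x$.* Let $\Pi_2$ project onto the functions fixed by $N_2$. Choose $\lambda\in(0,1)$ with $N_2\preceq\Pi_2+\lambda^3(\mathrm{Id}-\Pi_2)$, and put $N_3=\Pi_2+\lambda(\mathrm{Id}-\Pi_2)$.

Let $S$ apply $T^\alpha_{\log(1/\lambda)}$ to $x$ when $w=w^*$, and do nothing otherwise. By (i), $S\Pi_2=\Pi_2$. Since also $S\succeq\lambda\,\mathrm{Id}$, we have $N_2\preceq SN_3S$.

Write $S^{\otimes n}\Psi=\tilde h(x^n,w^n)G(w^n)$, and put $\Phi=\tilde h^2G$. Apply $ab\le(a^2+b^2)/2$ to the two values of $\tilde h$ in a step of $N_3^{\otimes n}$. Reversibility and $G\ge0$ give
$$\langle\Psi,N_2^{\otimes n}\Psi\rangle\le\langle\tilde hG,N_3^{\otimes n}(\tilde hG)\rangle\le\langle\Phi,N_3^{\otimes n}G\rangle .$$

On functions of $w$, let $T_t$ resample the whole letter $w$ from $\omega$. Let $\mathcal T_t$ apply $T_t$ separately to $x$ and to $w$. By (ii), $N_3$ strictly contracts mean-zero functions of $w$. Hence, for small $t>0$, the operator $\mathcal T_{-t}N_3T_{-t}$ is an $L^2$ contraction on functions of $w$. Its tensor power is also a contraction, so
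$$\langle\Phi,N_3^{\otimes n}G\rangle\le\|\mathcal T_t\Phi\|_2\|T_tG\|_2\le\|\Phi\|_1^{1/3}\,\|\mathcal T_t\Phi\|_4^{2/3}\,\|T_tG\|_2 .\tag{5}$$

*Step 4: bounding the three factors.* Let $\gamma(w^*)=\lambda^2$ and $\gamma(w)=1$ otherwise. All entries of $\mathcal T_tS$ are positive, and $\|\gamma\|_2<1$. We can therefore choose $0<s\le t$ and $c>0$ such that $\mathcal T_tS\mathcal T_{-s}$ has nonnegative entries and $\|T_{-s}\gamma\|_2\le e^{-2c}$.

First, $\|T_sG\|_4^4$ is the expectation of a product of $q=4m(K-2)$ copies of the functions $g_l$. In each coordinate, their arguments have a joint law with full support and with the reference marginals. For small $\rho$, inverting the noise $T_\rho$ in each argument leaves a probability law with the same marginals. Hölder's inequality under that law bounds the expectation by a product of norms $\|T_\rho g_l\|_q$. Thus
$$\|T_tG\|_2\le\|T_sG\|_4\le1 .$$

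Second, $\Phi\le S^{\otimes n}(h^2\otimes G)$ by Jensen's inequality. The operator $\mathcal T_tS\mathcal T_{-s}$ is Markov and preserves the measure, so its tensor power contracts $L^4$. Hence
$$\|\mathcal T_t\Phi\|_4\le\|T_s(h^2)\|_4\,\|T_sG\|_4\le1 .$$

Third, $x$ and $w$ are independent, so
$$\|\Phi\|_1=\sum_{\mathcal A}\|h_{\mathcal A}\|_2^2\,\Big\langle T_sG,\prod_{i\in\mathcal A}(T_{-s}\gamma)(w_i)\Big\rangle\le\sum_{\mathcal A}e^{-2c|\mathcal A|}\|h_{\mathcal A}\|_2^2=\|T_c^\alpha h\|_2^2 .$$
Substituting these bounds in (5) proves (3). ∎

### C. From norms to entropies

Norms are sensitive to rare events that divergences ignore. We remove their effect by reweighting the code. Below, $\mathbb E_f$ denotes expectation under the law with density $f$.

**Lemma 4.** Fix $\alpha$, $\rho>0$ and $q>1$. For all small $\epsilon$, depending only on $\rho,q,\pi$, the following holds. For every density $f$ of $X^n$ there is $v\ge0$, positive where $f$ is, such that
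$$\|T_\rho^\alpha v\|_q\le1,\qquad\mathbb E_f\log(f/v)=(1-1/q)\,D(\alpha(X^n),X_{\mathcal I}).$$

*Proof.* We use one-letter hypercontractivity [19]: there is $1<q'<q$, depending only on $\rho,q,\pi$, such that $\|T_\rho a\|_q\le\|a\|_{q'}$ on every $\pi$-positive probability space. Take $\epsilon$ with $(1-\epsilon)/q+\epsilon\le1/q'$. Apply this inequality within each level set of $\alpha$, and Hölder's inequality within and across level sets. For nonnegative one-letter functions $a,b$, this gives
$$\|T_\rho^\alpha(a^{1-\epsilon}b^\epsilon)\|_q\le\|a\|_q^{1-\epsilon}\,\|\mathbb E[b|\alpha]\|_q^\epsilon .\tag{6}$$

Let $\mathbb E_{\mathcal I}$ be conditional expectation given $(\alpha(X^n),X_{\mathcal I})$. We claim that every nonnegative family $(v_{\mathcal I})$ satisfies
$$\Big\|T_\rho^\alpha\prod_{\mathcal I}v_{\mathcal I}^{\Pr(\mathcal I)}\Big\|_q\le\prod_{\mathcal I}\|\mathbb E_{\mathcal I}v_{\mathcal I}\|_q^{\Pr(\mathcal I)} .$$
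Write the product on the left as $a^{1-\epsilon}b^\epsilon$. Here $a$ and $b$ are the weighted geometric means over the sets that contain $n$ and omit $n$, respectively. Let $T'$ be the noise on the first $n-1$ letters, and let $\mathbb E'$ apply $\mathbb E[\cdot|\alpha]$ to the last.

By Hölder's inequality and (6), the left side is at most $\|T'a\|_q^{1-\epsilon}\|T'\mathbb E'b\|_q^\epsilon$. Also, $\mathbb E'b$ is at most the corresponding geometric mean of the functions $\mathbb E'v_{\mathcal I}$. Induction on $n$ for each fixed last letter, followed by Hölder's inequality over that letter, proves the claim.

Take $v_{\mathcal I}=f\cdot(\mathbb E_{\mathcal I}f)^{1/q-1}$, with value zero where $f=0$. Then $\|\mathbb E_{\mathcal I}v_{\mathcal I}\|_q=1$. The geometric mean $v$ of this family has both required properties. ∎

*Proof of Theorem 3.* Let $f$ be the density of $\underline X^n$ and $f_j$ that of $X_j^n$. Let $v=\otimes_jv_j$, with $v_j\ge0$ positive where $f_j$ is. The density of $Z^n$ is $V^*f$. The log-sum and Jensen inequalities give
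$$\begin{aligned}D(Z^n)&=2\,\mathbb E_f\log\frac{V^*f}{V^*v}+\mathbb E_f\log\frac{(V^*v)^2}{V^*f}\\&\le2\iota+2\sum_j\mathbb E_{f_j}\log\frac{f_j}{v_j}+2\log\|V^*v\|_2 .\end{aligned}\tag{7}$$

For (a), take each $v_j$ from Lemma 4 with constant $\alpha$ and exponent $4$. Proposition 2 then gives the claim, up to an additive constant independent of $n$.

For (b), choose $v_l$ for $l\ne j$ in the same way, with the exponent $q$ of Proposition 3. For user $j$, Lemma 4 gives $a$ and $b$ with $\|T_\rho^\alpha a\|_8\le1$ and $\|T_\rho b\|_8\le1$, where $\alpha=\alpha_j^*$. Put $v_j=a^{4/7}b^{3/7}$. Two applications of Hölder's inequality give
$$T_\rho[(T_\rho^\alpha v_j)^2]\le\big(T_\rho[(T_\rho^\alpha a)^8]\big)^{1/7}\big(T_\rho^\alpha T_\rho b\big)^{6/7}.$$
A third shows that the right side has $L^4$ norm at most one. Moreover,
$$2\,\mathbb E_{f_j}\log(f_j/v_j)=D(\alpha(X_j^n),X_{j,\mathcal I})+\tfrac34d_j .$$
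Now (7) and Proposition 3 give (b), again up to an additive constant.

To remove the constants, apply these bounds to $k$ independent copies of $\underline X^n$, divide by $k$, and let $k\to\infty$. ∎

## IV. Converses for $K$-to-1 interference channels

Theorem 3 involves erasures rather than the actual links, and its factor $2$ is too large for sum capacity. We first compare erasures with clean links. We then remove the factor by choosing a suitable erasure rate.

**Lemma 5.** Let the reference marginals be $\pi$-positive.

(a) For each $\epsilon>0$ there is $\delta>0$ such that every $\delta$-clean link satisfies $D(Y)\ge(1-\epsilon)D(X)$ for all one-letter input laws. Further, for every map $\alpha$,
$$D(\alpha(X^n),X_{\mathcal I})\le D(\alpha(X^n),Y^n).$$
This remains true if a fixed set of input coordinates is revealed on both sides. No positivity is needed on those coordinates.

(b) If every $\mathcal X_j$ is connected, there is $c\in(0,1/2]$ such that independent pairs $(U_j,X_j)$, with each $X_j$ $\pi$-positive, satisfy
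$$I(\underline U;Z)\le(1-c)\sum_jI(U_j;X_j).$$

*Proof.* Write the input density as $1+sv$, where $s\ge0$, $\mathbb Ev=0$ and $\|v\|_\infty=1$. Then $D(X)=s^2\mathbb E[v^2\phi(sv)]$, where $\phi(y)=((1+y)\log(1+y)-y)/y^2$ extends continuously and positively to $[-1,\infty)$. The output divergence has the same form, with $v$ replaced by its conditional mean given the output. So the ratio of output to input divergence extends continuously to $s=0$. It is thus continuous on a compact set of parameters, provided the output probabilities are bounded below.

(a) By data processing we may replace $Y$ by the estimate of $X$. The channel is then close to the identity, where the ratio is one. This proves the first claim. Applying it within each level set of $\alpha$ gives
$$D(\alpha(X),Y)\ge D(\alpha(X))+(1-\epsilon)D(X|\alpha(X)).$$
The right side is the divergence of $\alpha(X)$ together with a randomly erased $X$. Now replace one coordinate at a time, conditioning on the observations in all the others. This is valid because the reference is a product.

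(b) For the channel from $X_j$ to $Z$, the ratio equals one only if $v(X_j)$ is a function of $Z$. Connectivity excludes this. So $I(U_j;Z)\le(1-c')I(U_j;X_j)$ with a uniform $c'>0$, as in [20]. Therefore, for every $j$,
$$\sum_lI(U_l;X_l)-I(\underline U;Z)=I(\underline U;\underline X|Z)\ge I(U_j;X_j|Z)\ge c'I(U_j;X_j).$$
Average over $j$. ∎

For the rest of this section the $X_j^n$ are independent, and $p_{ji}$ is the actual law of $X_{ji}$. Thus $D(Z^n)=\sum_iH(Z_i)-H(Z^n)$, and likewise for $Y_j^n$. Let $\mathcal B$ be the set of $i$ for which some $p_{ji}$ is not $\pi$-positive. Put
$$\Delta=\sum_{\mathcal J}D(Y_j^n)+e_\delta|\mathcal B|,\qquad r_j=\sum_iH(\alpha_j^*(X_{ji})|Y_{ji}),\qquad\bar r=\frac1{K-1}\sum_{\mathcal J}r_j .$$

**Proposition 4.** Let the links be $\delta$-clean, with $\delta$ small in terms of $V$ and $\pi$.

(a) If every embedding of $V$ is trivial, then $D(Z^n)\le\Delta$.

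(b) If $V$ is irreducible, then $D(Z^n)\le\bar r+\Delta$. If $\mu>1$ and $\delta$ is also small in terms of $\mu$, then $D(Z^n)\le\min_jr_j+\mu\Delta$.

*Proof.* Take $\epsilon$ from Theorem 3 and $c$ from Lemma 5(b). Choose an integer $k_0\ge2/c$. For the last claim, require also $k_0\ge2/(\mu-1)$.

Let $\mathcal I_0=\mathcal B$. Obtain $\mathcal I_{k+1}$ from $\mathcal I_k$ by adding each missing index independently with probability $1-\epsilon$. Put $a_{jk}=D(X_{j,\mathcal I_k})$ and $a_k=\sum_ja_{jk}$. These are nondecreasing in $k$. Let
$$\Delta_j=D(Y_j^n)+\sum_{i\in\mathcal B}H(X_{ji}|Y_{ji}),$$
so that $\sum_j\Delta_j\le\Delta$.

Apply Lemma 5(a) with erasure probability $\epsilon^{k_0}$. Adjoining a function of $X_{ji}$ to $Y_{ji}$ raises $D(Y_j^n)$ by at most its conditional entropy given $Y_{ji}$. Hence, for $k\le k_0$,
$$a_{jk}\le\Delta_j,\qquad D(\alpha_j^*(X_j^n),X_{j,\mathcal I_k})\le\Delta_j+r_j .\tag{8}$$
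In particular, some $k<k_0$ has $a_{k+1}-a_k\le(\Delta-a_0)/k_0$. For this $k$, the chain rule and convexity give
$$D(Z^n)\le D(Z_{\mathcal I_k})+D(Z_{\mathcal I_k^c}|\underline X_{\mathcal I_k}).$$

To bound the first term, order $\mathcal I_k$ with $\mathcal B$ first. Let $U_{ji}$ consist of the symbols of user $j$ that precede $i$ in this order. Then $D(Z_{\mathcal I_k})\le\sum_iI(\underline U_i;Z_i)$, while $D(X_{j,\mathcal I_k})=\sum_iI(U_{ji};X_{ji})$. Use data processing on $\mathcal B$ and Lemma 5(b) elsewhere. The first term is then at most $a_0+(1-c)(a_k-a_0)$.

Given $\underline X_{\mathcal I_k}$, the users remain independent. We may therefore apply Theorem 3 to the remaining coordinates, with $\iota=0$. With the chain rule and (8), this yields for every $j$
$$D(Z^n)\le a_0+(1-c)(a_k-a_0)+\frac{2(\Delta-a_0)}{k_0}+\big[r_j+\Delta_j-a_{jk}\big],\tag{9}$$
where the bracket is absent in case (a).

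Since $a_k\le\Delta$ and $2/k_0\le c$, part (a) follows. The average of the bracket over $j$ is at most $\bar r+(1-c)(\Delta-a_k)$, because $K\ge3$ and $c\le1/2$. This gives the first claim of (b). Finally, $a_k-a_{jk}+\Delta_j\le\Delta$ by (8), so (9) is at most $r_j+(1+2/k_0)\Delta$. ∎

*Proof of Theorems 1 and 2.* By Fano's inequality, every reliable sequence of codes satisfies
$$\begin{aligned}nR_j&\le\sum_iI(X_{ji};Y_{ji})-D(Y_j^n)+o(n),\qquad j\in\mathcal J,\\nR_1&\le\sum_iI(X_{1i};Y_{1i})+D(Z^n)+o(n).\end{aligned}\tag{10}$$
For the second line, note that $\sum_iH(Y_{1i}|X_{1i})-H(Y_1^n|X_1^n)$ is a divergence. It compares the law of $(X_1^n,Y_1^n)$ with the law this pair would have if $Z^n$ followed the reference. By data processing, it is at most $D(Z^n)$.

*Converse in setting (C).* With $R_j=C_j$, (10) forces $D(Y_j^n)=o(n)$ and $\sum_iI(X_{ji};Y_{ji})=nC_j+o(n)$. For $\delta<1/2$ the rows of $W_j$ are linearly independent, so mutual information is strictly concave in the input law. Hence all but $o(n)$ of the $p_{ji}$ lie within $o(1)$ of $p_j$.

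Apply Proposition 4 with $\pi/2$ in place of $\pi$, and with $\mu=2$. Then $\Delta=o(n)$ and $r_j=nH(\alpha_j^*(X_j)|Y_j)+o(n)$. Continuity, and concavity in $p_1$, give $\sum_iI(X_{1i};Y_{1i})\le nR_1^{\rm TIN}+o(n)$. Substituting in (10) proves (1) and the corner point converse of Theorem 1(a).

*Converse in setting (S).* By compactness there are $\pi,\beta>0$ such that $F_0(p)\le\max F_0-\beta$ whenever some $p_j$, $j\in\mathcal J$, is not $\pi$-positive. Take $\delta$ so small that $(2\mu+1)e_\delta<\beta$. Let $p^{(i)}$ be the input law at time $i$. By (10) and Proposition 4,
$$n\Big(R_1+\mu\sum_{\mathcal J}R_j\Big)\le\sum_iF(p^{(i)})+\mu e_\delta|\mathcal B|+r+o(n).$$
Here $r=0$ for Theorem 1(a). For Theorem 2, $r=\min_jr_j$ if $\mu>1$, and $r=\bar r$ in the symmetric case.

For each $i\in\mathcal B$, replace $p^{(i)}$ by a maximizer of $F_0$. Since $F_0-\mu e_\delta\le F\le F_0$, each replacement raises $F$ by at least $\beta-\mu e_\delta$. It lowers $r$ by at most $e_\delta$. The net increase therefore absorbs the term $\mu e_\delta|\mathcal B|$.

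Taking $Q$ to be a uniform time index gives the stated bounds. In the symmetric case, let $Q$ also include a uniform permutation of the users in $\mathcal J$. This turns the average of the $r_j$ into their minimum.

*Achievability.* The TIN values are achieved by iid codes. For Theorem 1(b), apply Proposition 1 to a nontrivial prime-field embedding and a TIN-optimal input law. This law has full support: in setting (S) this follows from $\beta>\mu e_\delta$, and $X_1$ may be taken uniform. Since the links are noisy, every entropy in the minimum is positive.

For equality in Theorem 2, use the field embedding that separates the classes $\alpha_j^*$. We may assume it is nontrivial, so that $\mathcal J'=\mathcal J$. It remains to check that the term $H(\sigma(Z)|Y_1,Q)$ does not lower the minimum in Proposition 1.

In setting (S), take $X_1$ uniform. The term then equals $H(\sigma(Z)|Q)\ge H(\alpha_j(X_j)|Q)$. In setting (C), $p_1$ contains a uniform component of weight $\nu\pi$. The term is then at least $\nu\pi H(\alpha_j(X_j))$, which exceeds $e_\delta$ for small $\delta$. ∎

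**Remark 1.** The superposition region for iid codes [6, Def. 4], and its $K$-user analogue, impose $R_j\le I(X_j;Y_j|Q)$ for $j\in\mathcal J$, and
$$\sum_{j=1}^KR_j\le I(\underline U,X_1;Y_1|Q)+\sum_{\mathcal J}I(X_j;Y_j|U_j,Q).$$
The right side exceeds the TIN sum rate by at most $I(\underline U;Z|Q)-\sum_{\mathcal J}I(U_j;Y_j|Q)$. Let $V$ be irreducible and $\delta$ small. By Lemma 5, this difference is nonpositive at values of $Q$ with $\pi$-positive inputs. At other values it is at most $e_\delta$. Treating those values as we treated $\mathcal B$ shows that the region attains only the TIN values in settings (C) and (S).

## V. $K$-user broadcast channel

Now let a single Tx control all $K$ inputs, as in [5, Ex. 4]. It can choose the interfering codewords jointly, and it can precode against them. Does this freedom make alignment possible? At the corner point, it does not.

**Theorem 4.** Let $Z$ be a deterministic function of $\underline X$ with no nontrivial embedding. Let the links have $\pi$-positive capacity-achieving inputs $p_j$, and let them be $\delta_0$-clean, where $\delta_0>0$ depends only on $V$ and $\pi$. Then the largest $R_1$ compatible with $R_j=C_j$, $j\in\mathcal J$, is the Gel'fand–Pinsker rate
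$$\max\,[I(U;Y_1)-I(U;Z)].$$
Here $Z$ has the law induced by $\prod_jp_j$, and the maximum is over $p_{UX_1|Z}$ meeting the cost constraint on $X_1$.

*Proof.* For achievability, give the users in $\mathcal J$ independent iid codebooks. Averaged over these codebooks, $Z^n$ is iid. Precode against it as in [21].

For the converse, use the reference $p_{ji}=p_j$, and let $M_1,\dots,M_K$ be the messages. As in [22], the optimality of $p_j$ gives
$$I(X_j^n;Y_j^n|M_1)+D(Y_j^n|M_1)\le nC_j+o(n).$$
Fano's inequality gives $I(M_j;Y_j^n|M_1)\ge nC_j-o(n)$. Hence both $D(Y_j^n|M_1)$ and $I(X_j^n;Y_j^n|M_1,M_j)$ are $o(n)$.

The latter quantity equals $\sum_iI(X_{ji};Y_{ji}|M_1,M_j,Y_j^{i-1})$. Over a clean link, mutual information vanishes only for deterministic inputs. By compactness,
$$H(X_j^n|M_1,M_j)\le\sum_iH(X_{ji}|M_1,M_j,Y_j^{i-1})=o(n).$$
Thus $H(X_j^n|M_1)\le nC_j+o(n)$. On the other hand, Fano's inequality gives $H(\underline X^n|M_1)\ge n\sum_{\mathcal J}C_j-o(n)$. So the quantity $\iota$, computed given $M_1$, has average $o(n)$. Applying Theorem 3(a) and Lemma 5(a) given $M_1$, we obtain
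$$D(Z^n|M_1)=o(n).$$

Let $U_i=(M_1,Y_1^{i-1},Z_{i+1}^n)$. The Csiszár sum identity gives
$$I(M_1;Y_1^n)\le\sum_i\big[I(U_i;Y_{1i})-I(U_i;Z_i)\big]+\sum_iI(M_1,Z_{i+1}^n;Z_i).$$
The last sum and $\sum_iD(Z_i)$ add up to $D(Z^n|M_1)$, so both are $o(n)$.

Adjoin a uniform time index to $U_i$. We find that $R_1$ is at most $o(1)$ plus a Gel'fand–Pinsker rate whose state law tends to the reference law of $Z$. The usual cardinality bound on $U$ and compactness complete the proof. ∎
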